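# A SIMPLER PROOF FOR IMPROVED DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sommers [1972] based the jackknifing of kernel density estimators on an expansion of the bias with remainder $O(h^{2t+1})$. The density has $2t+1$ continuous derivatives near one point and is otherwise arbitrary. The kernel is symmetric with integral one, has $2t+1$ absolute moments, and has $z^{2t+2}K(z)$ bounded. We prove this theorem from a single identity for the remainder, using no preliminary lemma and no estimate of a tail moment. The highest derivative need only exist at the point. For bounded kernels the same identity gives the variance, the consistency, and the improved mean-square error rate of the jackknife with fixed weights. Short proofs are also given of Sommers' theorems on a jackknife ratio tending to one, under his conditions or weaker ones.

## CHAPTER I

## INTRODUCTION

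Suppose that $x_1,\dots,x_n$ are independent observations from a density $f$, whose value at a fixed point $y$ is wanted. For a Borel function $K$ and $h>0$ put

$$K_h(u)=\frac1hK\Big(\frac uh\Big),\qquad I(K,j)=\int z^jK(z)\,dz .$$

Integrals are Lebesgue integrals, taken over the whole line unless a range is shown. The estimator of Rosenblatt [1956] and Parzen [1962], and its mean, are

$$f_n(y,K,h)=\frac1n\sum_{i=1}^nK_h(x_i-y),\qquad E[f_n(y,K,h)]=\int K_h(u)f(y+u)\,du .$$

Parzen [1962] found the limiting mean and variance from a convergence theorem of Bochner [1955]. Bartlett [1963] observed that kernels with vanishing moments have smaller bias. Sommers [1972] produced such kernels by the generalized jackknife of Schucany, Gray, and Owen [1971]; see also Schucany and Sommers [1977] and Jones and Foster [1993].

We refer to the theorems of Sommers [1972] as S-IA, S-IB, and so on. The main one, on which the bias reduction rests, is S-IB. In it $t$ is a positive integer and $f^{(2t+1)}$ is continuous on an interval with $y$ in its interior. The kernel is symmetric, has integral one and finite moments through order $2t+1$, and has $z^{2t+2}K(z)$ bounded. The conclusion is

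$$E[f_n(y,K,h)]-f(y)=\sum_{s=1}^t\frac{f^{(2s)}(y)}{(2s)!}I(K,2s)\,h^{2s}+O(h^{2t+1}).\tag{1.1}$$

If $f$ has a bounded derivative of the required order on the whole line, or if $K$ has compact support, one merely integrates Taylor's formula. This is the textbook argument; compare Tsybakov [2009, Proposition 1.2]. It does not prove S-IB, where $f$ may be discontinuous and unbounded within reach of the kernel.

Sommers expands $f$ on the interval of smoothness, which produces truncated moments of $K$. He then adds and subtracts their tails, and bounds separately the local remainder, the distant part of $f$, and the tail moments. The closest later treatment known to us is that of Skorski [2019, Theorem 2], for kernels of a given order in several variables. It uses a cut-off depending on $h$, a decreasing envelope of the kernel, and the integral form of Taylor's remainder.

The proof below never separates $f$ from its Taylor polynomial in an integral involving the remainder. It rests on one observation: *the Taylor remainder, divided by $u^{2t+2}$, is integrable away from $u=0$*. That power of $u$ is exactly the one which the kernel can absorb. Hence no truncated moment arises and no tail has to be estimated as a function of $h$.

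The ingredients are classical. Separating near from distant values of $u$ is the method of the Bochner–Parzen theorem. Writing a Taylor remainder as $u^mq(u)$ is usual in theorems of the type of Voronovskaya [1932]. Integrability of $q(u)/u$ at infinity is a familiar hypothesis for Fourier integrals, as in Titchmarsh [1937, Chapter I]. Our contribution is the economy obtained by combining them.

## CHAPTER II

## THE JACKKNIFE

### 1. Fixed Weights

Take kernels $K_1,\dots,K_k$, positive constants $c_i$, and real constants $a_i$ with sum one. As Sommers noted, a combination of kernel estimators is again a kernel estimator:

$$G=\sum_{i=1}^ka_if_n(y,K_i,c_ih)=f_n(y,L,h),\qquad L(z)=\sum_{i=1}^k\frac{a_i}{c_i}K_i\Big(\frac z{c_i}\Big).\tag{2.1}$$

The generalized jackknife chooses the weights so that

$$I(L,2s)=\sum_{i=1}^ka_ic_i^{2s}I(K_i,2s)=0\tag{2.2}$$

for $s=1,\dots,k-1$. For $k=2$ they are $1/(1-R)$ and $-R/(1-R)$, where $R=c_1^2I(K_1,2)/[c_2^2I(K_2,2)]\ne1$. For general $k$, when the system is nonsingular, Cramer's rule turns (2.1) into the quotient of determinants in S-VII.

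### 2. Weights Depending on the Sample Size

Sommers also uses one kernel with the two values $h=h(n)$ and $h'=h(n-1)$. Put $r=h/h'$ and $R=r^2\neq1$. Then

$$G_n=\frac{f_n(y,K,h)-Rf_n(y,K,h')}{1-R}=f_n(y,L_n,h),\qquad L_n(z)=\frac{K(z)-r^3K(rz)}{1-r^2}.\tag{2.3}$$

## CHAPTER III

## THEORETICAL CONSIDERATIONS

### 1. The Bias Expansion

**Theorem I:** Let $f$ be a probability density and $m\ge0$ an integer. Suppose that

1) $f^{(m)}(y)$ exists (for $m=0$, that $f$ is continuous at $y$);

2) $K(z)$ and $z^mK(z)$ are integrable;

3) $|z^{m+1}K(z)|\le M$ for all $z$.

Then

$$\int K_h(u)f(y+u)\,du=\sum_{0\le j<m}\frac{f^{(j)}(y)}{j!}I(K,j)\,h^j+h^m\rho(h),\tag{3.1}$$

where $\rho$ is bounded on $0<h<\infty$.

**Proof:** Define $q(u)$ for $u\ne0$ by

$$f(y+u)=P(u)+u^mq(u),\qquad P(u)=\sum_{0\le j<m}\frac{f^{(j)}(y)}{j!}u^j .$$

By Taylor's theorem in Peano's form, $q(u)\to f^{(m)}(y)/m!$ as $u\to0$. So there are $A$ and $\delta>0$ with $|q(u)|\le A$ for $0<|u|\le\delta$. On $|u|>\delta$ the function

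$$\frac{q(u)}u=\frac{f(y+u)-P(u)}{u^{m+1}}$$

is integrable, because $f$ is integrable and $P(u)/u^{m+1}=O(u^{-2})$.

The moments of order below $m$ exist by 2), and $\int K_hP$ is exactly the sum in (3.1). What remains, after division by $h^m$ and the substitution $u=hz$ on $|u|\le\delta$, is

$$\rho(h)=\int_{|hz|\le\delta}z^mK(z)\,q(hz)\,dz+\int_{|u|>\delta}\Big(\frac uh\Big)^{m+1}K\Big(\frac uh\Big)\frac{q(u)}u\,du .\tag{3.2}$$

The integrands are dominated by $A|z^mK(z)|$ and $M|q(u)/u|$. These are integrable, on the line and on $|u|>\delta$ respectively, and do not involve $h$. ∎

**Corollary I (Theorem S-IB):** Let $t$ be a positive integer and let $f^{(2t+1)}(y)$ exist. Suppose that

1) $\int K=1$;

2) $K(z)=K(-z)$;

3) $z^{2t+1}K(z)$ is integrable;

4) $z^{2t+2}K(z)$ is bounded.

Then (1.1) holds, with one constant for all $h>0$.

**Proof:** Take $m=2t+1$. The term $j=0$ is $f(y)$, and the odd moments vanish. ∎

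This completes the proof of the main theorem. For Sommers' other results we pass to the limit in (3.2).

**Corollary II:** Under the conditions of Theorem I,

$$\lim_{h\to0}\rho(h)=\frac{f^{(m)}(y)}{m!}I(K,m).$$

**Proof:** By dominated convergence the first integral in (3.2) has this limit. The second integrand is $W_h(u)q(u)$, where $W(z)=z^mK(z)$, and

$$\int_{|u|>\delta}|W_h(u)|\,du=\int_{|z|>\delta/h}|W(z)|\,dz\to0 .$$

Every sequence $h\to0$ therefore has a subsequence along which $W_h\to0$ almost everywhere on $|u|>\delta$. Along it the second integral tends to zero by dominated convergence. Hence that integral tends to zero as $h\to0$. ∎

Since $I(K,2t+1)=0$, the remainder in (1.1) is in fact $o(h^{2t+1})$. The case $m=0$ contains the Bochner–Parzen theorem for densities, so we shall not need to quote that theorem.

### 2. Consequences for the Generalized Jackknife

#### a) Case I, Fixed Weights

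The next theorem contains S-IIA, S-IIB, and S-VII. As in Parzen [1962], the boundedness conditions in those theorems are understood to apply to $|K_i|$.

**Theorem II:** Let $G$ be given by (2.1). Suppose that

1) each $K_i$ is integrable, with $\int K_i=1$;

2) each $K_i(z)$ and each $zK_i(z)$ is bounded;

3) $f$ is continuous at $y$.

Then $E[G]$ and $nh\operatorname{Var}[G]$ depend on $n$ only through $h$, and as $h\to0$

$$E[G]\to f(y),\qquad nh\operatorname{Var}[G]\to V=f(y)\int L^2 .$$

In particular $G$ is mean-square consistent if $h\to0$ and $nh\to\infty$.

**Proof:** By independence,

$$nh\operatorname{Var}[G]=\int L^2(z)f(y+hz)\,dz-h\,(E[G])^2.\tag{3.3}$$

Both $L$ and $L^2$ satisfy the conditions of Theorem I with $m=0$, and $\int L=1$. Apply Corollary II to each. ∎

#### b) Case II, $R\to1$

We begin with S-III, which assumes $t>2$ and $(2t+1)p>1$.

**Theorem III:** Under the conditions of Corollary I, let $h(n)=cn^{-p}$ with $c>0$ and $(2t+1)p\ge1$. Then $E[G_n]\to f(y)$.

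**Proof:** Insert (1.1) into (2.3). Since $h^2=Rh'^2$, the term of degree $2s$ becomes a constant times $h'^{2s}(R^s-R)/(1-R)$. This tends to zero because $|R^s-R|\le(s-1)(1-R)$. The remainders are $o(n^{-(2t+1)p})$ by Corollary II, and they are divided by $1-R\sim2p/n$. ∎

Parts 1) and 2) of the next theorem give S-IV and S-V.

**Theorem IV:** Suppose that $f$ is bounded, $h(n)\to0$, $nh(n)\to\infty$, and $E[G_n]\to f(y)$.

1) If $\int L_n^2$ is bounded, then $G_n$ is mean-square consistent.

2) If moreover $f$ is continuous at $y$, $L_n^2\to g$ almost everywhere, and $\int L_n^2\to\int g<\infty$, then $nh\operatorname{Var}[G_n]\to f(y)\int g$.

**Proof:** Formula (3.3) holds for $G_n$ and $L_n$. It gives $nh\operatorname{Var}[G_n]\le(\sup f)\int L_n^2$, which proves 1). For 2) we use the argument of Scheffé [1947]. Since $0\le(g-L_n^2)^+\le g$, dominated convergence gives

$$\int|L_n^2-g|=2\int(g-L_n^2)^++\int(L_n^2-g)\to0 .$$

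As $f$ is bounded, $L_n^2$ may be replaced by $g$ in (3.3) with error $o(1)$. Finally $\int g(z)f(y+hz)\,dz\to f(y)\int g$, again by dominated convergence. ∎

Theorem S-VI identifies $g$. Sommers proves it by constructing a majorant from the monotone tails of $|K'|$. None is needed, because $L_n$ is an average of rescaled copies of its own limit.

**Theorem V:** Let $K$ be absolutely continuous on finite intervals, and let

$$J(z)=\tfrac32K(z)+\tfrac12zK'(z)$$

be square integrable. If $0<R<1$ and $R\to1$, then $L_n(z)\to J(z)$ wherever $K'(z)$ exists, and $\int L_n^2\to\int J^2$.

**Proof:** The derivative of $s^3K(sz)$ with respect to $s$ is $2s^2J(sz)$. Now $(1+r)L_n(z)$ is the difference quotient of this function between $s=r$ and $s=1$, which gives the pointwise limit. Also, for $z\ne0$,

$$L_n(z)=\int_r^1sJ(sz)\,d\mu(s),\qquad d\mu(s)=\frac{2s\,ds}{1-r^2},$$

where $\mu$ is a probability measure on $[r,1]$. The Schwarz inequality and Tonelli's theorem give

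$$\int L_n^2\le\int_r^1s\,d\mu(s)\int J^2\le\int J^2 .\tag{3.4}$$

Fatou's lemma gives $\liminf\int L_n^2\ge\int J^2$. ∎

To see that this contains S-VI, recall what is assumed there. The kernel is bounded, integrable, and continuously differentiable, $zK'$ is integrable, and $|K'|$ decreases outward on each tail $|z|>z_a>0$. For $z>2z_a$,

$$\frac z2|K'(z)|\le\int_{z/2}^z|K'(u)|\,du\le\frac1{z_a}\int|uK'(u)|\,du,$$

and likewise on the left. Thus $K$ and $zK'$ are both bounded and integrable, and $J$ is square integrable.

#### c) Asymptotic Mean-Square Error

Sommers ends his Chapter III by comparing approximate mean-square errors at $y$. The following is a precise form of that comparison.

**Theorem VI:** Let $G$ be given by (2.1), and let $t\ge1$. Suppose that

1) $f^{(2t)}(y)$ exists;

2) each $K_i$ is bounded and symmetric, with $\int K_i=1$, $z^{2t}K_i(z)$ integrable, and $z^{2t+1}K_i(z)$ bounded;

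3) equation (2.2) holds for $1\le s<t$.

Put $\beta=f^{(2t)}(y)I(L,2t)/(2t)!$. If $h=cn^{-1/(4t+1)}$ with $c>0$, then

$$n^{4t/(4t+1)}\operatorname{MSE}[G]\to\frac Vc+\beta^2c^{4t}.\tag{3.5}$$

Suppose further that $t\ge2$, $f(y)>0$, and $f''(y)\ne0$. Let $K_0\ge0$ satisfy 2) with $t=1$. Then for every sequence $h_0(n)\to0$,

$$\frac{\operatorname{MSE}[G]}{\operatorname{MSE}[f_n(y,K_0,h_0)]}=O\Big(n^{-\frac{4(t-1)}{5(4t+1)}}\Big).\tag{3.6}$$

This order is exact when $h_0$ is a constant times $n^{-1/5}$.

**Proof:** The moments of $L$ of orders $1,\dots,2t-1$ vanish. Corollary II with $m=2t$, together with Theorem II, gives

$$\operatorname{MSE}[G]=\frac{V+o(1)}{nh}+(\beta^2+o(1))\,h^{4t}\qquad(h\to0),$$

uniformly in $n$. This yields (3.5).

The same formula with $t=1$ applies to $K_0$, and both of its constants are then positive. One of $1/(nh_0)$ and $h_0^4$ is always at least $n^{-4/5}$, so (3.6) follows. For $h_0=c_0n^{-1/5}$, apply (3.5) to both estimators; both limits are positive. ∎

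When $V\beta\ne0$, the limit in (3.5) is least at $c=[V/(4t\beta^2)]^{1/(4t+1)}$.

## CHAPTER IV

## AN EXAMPLE

Let $K$ be the standard normal density, and let $f$ be the chi-square density with one degree of freedom. Then $f$ is unbounded and $K$ has infinite support, so the textbook argument is unavailable. Corollary I applies at every $y>0$ and for every $t$.

For this kernel $J(z)=\frac12(3-z^2)K(z)$ and $\int J^2=27/(32\sqrt\pi)\approx.4760$. At $R=.99$ the first inequality in (3.4) bounds $\int L_n^2$ by approximately $.47484$. This agrees with the value Sommers reports for that integral in his Chapter IV.

## CHAPTER V

## CONCLUSION

Sommers' bias expansion has been reduced to the identity (3.2). The moment condition on the kernel bounds its first term, and the decay condition bounds its second. The preliminary expansion on an interval, the truncated moments, and the estimates of their tails all disappear.

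The same identity replaces the separate appeal to Parzen's theorem. It also improves the remainder to $o(h^{2t+1})$ while requiring the highest derivative only at $y$. As in Sommers' theorems, all the conclusions concern estimation at a fixed point.

## LIST OF REFERENCES

[1] Bartlett, M.S. (1963). "Statistical estimation of density functions." *Sankhyā*, 25A, pp. 245-254.

[2] Bochner, S. (1955). *Harmonic Analysis and the Theory of Probability.* University of California Press, Berkeley.

[3] Jones, M.C. and Foster, P.J. (1993). "Generalized jackknifing and higher order kernels." *Journal of Nonparametric Statistics*, 3, pp. 81-94.

[4] Parzen, E. (1962). "On estimation of a probability density function and mode." *Annals of Mathematical Statistics*, 33, pp. 1065-1076.

[5] Rosenblatt, M. (1956). "Remarks on some nonparametric estimates of a density function." *Annals of Mathematical Statistics*, 27, pp. 832-837.

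[6] Scheffé, H. (1947). "A useful convergence theorem for probability distributions." *Annals of Mathematical Statistics*, 18, pp. 434-438.

[7] Schucany, W.R., Gray, H.L., and Owen, D.B. (1971). "On bias reduction in estimation." *Journal of the American Statistical Association*, 66, pp. 524-533.

[8] Schucany, W.R. and Sommers, J.P. (1977). "Improvement of kernel type density estimators." *Journal of the American Statistical Association*, 72, pp. 420-423.

[9] Skorski, M. (2019). "Kernel density estimation bias under minimal assumptions." arXiv:1901.00331.

[10] Sommers, J.P. (1972). *Improved Density Estimation.* Technical Report No. 114, Department of Statistics, Southern Methodist University.

[11] Titchmarsh, E.C. (1937). *Introduction to the Theory of Fourier Integrals.* Clarendon Press, Oxford.

[12] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

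[13] Voronovskaya, E. (1932). "Détermination de la forme asymptotique d'approximation des fonctions par les polynômes de M. Bernstein." *Doklady Akademii Nauk SSSR*, pp. 79-85.
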